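\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\operatorname{OPT}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\title{Fair and Representative Committees at Lower Cost:\\ Below the Factor Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider choosing a committee of $k$ out of $n$ agents in a metric space, where the cost is the total distance between agents and committee members. Jerrett and Anshelevich showed that Proportionally Representative Fairness (PRF) and the No Over-Representation Property (NORP) can be met together at 4 times the minimum cost, and asked whether 4 can be improved. We give a deterministic polynomial-time algorithm with ratio $3.26$, and we prove non-constructively that ratio $3$ is always attainable.

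Their theorem also asserts metric Justified Representation (mJR). We show that mJR is in fact incompatible with NORP. Their argument establishes a weaker axiom, which we call centered mJR. Our $3.26$-approximation satisfies this axiom too, and no ratio below 3 is possible under it. Finally, without NORP, we obtain the optimal ratios in polynomial time: 2 for PRF, which answers a second question of theirs, and 3 for PRF together with mJR.
\end{abstract}

\section{Introduction}
When all members of a committee have a vote, an agent is affected by each of them, and not only by the one closest to its own views. A natural model is therefore the following. There is a set $N$ of $n$ agents with a pseudometric $d$, and an integer $1\le k\le n$. A \emph{committee} is a set $X\subseteq N$ of size $k$, and
\[
\cost(X)=\sum_{v\in N}\sum_{x\in X}d(v,x).
\]
The cheapest committee, $\OPT$, consists of the $k$ most central agents and may ignore large minorities. We ask how much more a fair committee must cost.

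\paragraph{Under- and Over-Representation}
For $S\subseteq N$, let $D(S)$ be its diameter, let $R(S)=\min_{c\in N}\max_{v\in S}d(c,v)$ be its radius, and let $B(S,r)$ be the set of agents within distance $r$ of some member of $S$. The first axiom below gives large groups their share of the seats. The second keeps seats from accumulating where there are few agents.

\begin{defn}[\cite{ALMV}]
$X$ satisfies \emph{PRF} if $|X\cap B(S,D(S))|\ge\ell$ for every integer $\ell\ge1$ and every $S\subseteq N$ with $|S|\ge\ell\frac nk$.
\end{defn}

\begin{defn}[{\cite[Section 3]{JA}}]
$X$ satisfies \emph{NORP} if $|B(T,D(T))|>(|T|-1)\frac nk$ for every nonempty $T\subseteq X$.
\end{defn}

\paragraph{Justified Representation}
A third axiom measures a group by its radius. It turns out to matter whether the center has to belong to the group.

\begin{defn}
$X$ satisfies \emph{$\alpha$-mJR} if it meets $B(S,\alpha R(S))$ whenever $|S|\ge\frac nk$. The case $\alpha=1$ is \emph{mJR} \cite{KP}. We say that $X$ satisfies \emph{centered mJR} if it meets $B(S,\max_{v\in S}d(c,v))$ whenever $|S|\ge\frac nk$ and $c\in S$.
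\end{defn}

Clearly mJR implies centered mJR. Also PRF implies 2-mJR, since $D(S)\le2R(S)$.

The main theorem of Jerrett and Anshelevich \cite{JA} states that their polynomial-time algorithm returns a committee satisfying PRF, NORP and mJR, with cost at most $4\cost(\OPT)$. The mJR assertion needs a correction. Proposition~\ref{prop:incompatible} shows that NORP is incompatible with $\alpha$-mJR for every $\alpha<2$. Their proof is valid for centered mJR, so we take PRF, NORP and centered mJR with ratio 4 as the result to be improved.

\subsection*{Our Contributions}
Our main result (Theorem~\ref{thm:main}) keeps these three axioms and the polynomial running time. It lowers the ratio from 4 to
\[
2+\frac{3}{1+\ln4}+\epsilon\approx3.2572+\epsilon
\]
for any fixed $\epsilon>0$. We also raise the lower bound for these axioms from 2 to 3, so the interval containing the optimal ratio shrinks from $[2,4]$ to $[3,3.26]$.

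The first open question in \cite{JA} asks whether PRF and NORP allow a ratio below 4. The main result answers it, and Theorem~\ref{thm:three} goes further: ratio 3 is always attainable. That proof is topological, and it gives neither an efficient algorithm nor centered mJR. The second open question asks for a polynomial-time 2-approximation satisfying PRF in general metrics. Theorem~\ref{thm:basic} provides one. All our upper bounds hold for every pseudometric, whether or not $k$ divides $n$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Axioms & Ratio in \cite{JA} & Ratio here & Lower bound\\\hline
PRF, NORP, centered mJR & 4 & 3.26 & 3 (Prop.~\ref{prop:lower})\\
PRF, NORP & 4 & 3.26, and $3^*$ & 2 \cite{JA}\\
PRF, mJR & 4 (claimed) & 3 & 3 (Prop.~\ref{prop:lower})\\
PRF & 4, and $2^*$ & 2 & 2 \cite{JA}\\\hline
\end{tabular}
\caption{Bounds on $\cost(X)/\cost(\OPT)$. Unstarred upper bounds come with polynomial-time algorithms for general metrics. The lower bounds hold regardless of running time.}
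\end{table}

\section{Related Work}
Proportional fairness in clustering, and the Greedy Capture algorithm, are due to Chen et al.\ \cite{CFLM}. PRF was introduced by Aziz et al.\ \cite{ALMV}, and mJR by Kellerhals and Peters \cite{KP}. Rules that grow balls and charge a fixed quota per seat include Expanding Approvals \cite{AL} and Truncated Greedy Capture \cite{KKK}. Our algorithms belong to this family.

The closest work is \cite{JA}, and we know of no later improvement of its bounds. We borrow four ideas from it: splitting every agent into $k$ copies, comparing costs through a median, proving NORP by letting representatives take their nearest uncovered agents, and observing that few uncovered agents can remain near the median. Among more recent papers, Cookson et al.\ \cite{CDO} determine the best core approximation when agents can serve as centers, and Baychkov et al.\ \cite{BLMNP} study over-representation in approval voting. The welfare loss caused by justified representation in approval voting is studied in \cite{EFIMSS}. Those results do not address our objective.

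Section~\ref{sec:three} proves an analogue of Haxell's independent transversal theorem \cite{Hax}. It uses the topological Hall theorem \cite{AH,Mes1} and Meshulam's deletion and contraction method \cite{Mes2}; see \cite{Tay} for a hypergraph form of that method. Averaging over the offset of a geometric sequence, as we do in Section~\ref{sec:main}, is a standard device (e.g., \cite{GK}).

\section{Model and Techniques}
Give each agent $k$ \emph{coins}, located where the agent is. A set of at least $\ell\frac nk$ agents is then a set owning at least $\ell n$ coins. NORP says that more than $(|T|-1)n$ coins lie within distance $D(T)$ of $T$.

Fix a median $o$, that is, an agent minimizing $\sum_v d(v,o)$. The \emph{height} of an agent or coin $v$ is $h(v)=d(v,o)$. Let $H=k\sum_{v\in N}h(v)$ be the total height of all coins. By the choice of $o$ and the triangle inequality, every committee $X$ satisfies
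\begin{equation}\label{eq:cost}
\cost(\OPT)\ge H,\qquad \cost(X)\le H+n\sum_{x\in X}h(x).
\end{equation}

To \emph{open} an agent $x$ is to add it to $X$ and give it a \emph{bundle} $P_x$ of $n$ coins. Bundles are pairwise disjoint. Except in Theorem~\ref{thm:basic}(a), we put $o$ in $X$ at the outset with no bundle, and we set aside one of its coins, the \emph{anchor}, which never enters a bundle. The remaining $nk-1$ coins can pay for at most $k-1$ openings, so $|X|\le k$. Once we verify the condition of PRF, the case $S=N$ gives $|X|=k$. A coin is \emph{free} if it is not the anchor and lies in no bundle.

Our procedures raise a radius $\delta$, which we call time, and perform all possible openings at each time before moving on. Only the starting time and the pairwise distances need to be visited. Unspecified choices are arbitrary.

The unpaid seat at $o$ is useful for the following reason.

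\begin{lem}\label{lem:spare}
Let $o\in X$. Suppose that some members of $X\setminus\{o\}$ hold bundles, each within distance $\delta$ of its holder. Call a non-anchor coin outside these bundles \emph{pending}. If $S$ owns at least $\ell n$ coins and $|X\cap B(S,\delta)|<\ell$, then $S$ owns at least $n$ pending coins. If in addition $S$ contains an agent of height at most $\delta$, then it owns at least $2n-1$ pending coins.
\end{lem}
\begin{proof}
Only holders in $B(S,\delta)$ can hold coins of $S$. If $o\notin B(S,\delta)$, there are at most $\ell-1$ of them, and $S$ does not own the anchor. Otherwise there are at most $\ell-2$, and at least $\ell n-(\ell-2)n-1$ coins of $S$ are pending.
\end{proof}

\paragraph{Techniques}
Ball growing becomes expensive when a high representative takes low coins. Letting it skip those coins is dangerous, since opening their owners later may violate NORP. Lemma~\ref{lem:spare} offers another way: low and high coins can be served in two \emph{separate} pools, because $2n-1$ pending coins always include $n$ from one pool.

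Section~\ref{sec:main} uses this to look ahead. We serve the low pool first, using low representatives, and then go back in time and fit the other representatives around them. The split has to stay fixed while time doubles, and a potential function decides when this is worthwhile. In Section~\ref{sec:three} the split moves continuously, and all representatives are chosen together at the end.

\section{Basic Limits, and Optimal Ratios Without NORP}
We start with two negative results.

\begin{prop}\label{prop:incompatible}
For every $1\le\alpha<2$ there is an instance with $n=30$ and $k=3$ in which no committee satisfies both $\alpha$-mJR and NORP.
\end{prop}
\begin{proof}
Choose $\eta$ with $\alpha-1<\eta<1$. Join agents $a$ and $b$ by an edge of length $\eta$, attach 14 leaf agents to each by edges of length 1, and use the tree metric. Every committee omits some set $S$ of ten leaves of $a$. As $R(S)=1$ and $B(S,\alpha)=S\cup\{a\}$, an $\alpha$-mJR committee contains $a$. Likewise it contains $b$. But only two agents lie within $\eta$ of $\{a,b\}$, whereas NORP requires more than ten.
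\end{proof}

The proof of mJR in \cite[Section 5]{JA} assumes that the ball around the center $c$ of $S$ keeps growing while $S$ is uncovered. Their algorithm stops that ball as soon as $c$ is covered, so the assumption is justified only for $c\in S$. The factor 2 in 2-mJR, which all our committees inherit from PRF, is thus the best possible under NORP.

\begin{prop}\label{prop:lower}
For every $\epsilon>0$ there is an instance in which every committee satisfying centered mJR costs at least $(3-\epsilon)\cost(\OPT)$.
\end{prop}
\begin{proof}
Let $k\ge3$ and $\eta>0$. Take $M=k(k-1)$ \emph{sites} with $w$ agents at each. For every set $A$ of $k$ sites, add one agent $c_A$, joined to the sites of $A$ by edges of length 1. Add a hub with $k$ agents, joined to every site by an edge of length $1+\eta$. Use shortest-path distances, and take $w$ so large that $n=Mw+\binom Mk+k\le k^2w$.

Say that $X$ \emph{touches} a site if it has a member within distance 1 of it. The agents at the sites of $A$, together with $c_A$, form a set of more than $\frac nk$ agents within distance 1 of $c_A$. Centered mJR therefore makes $X$ touch a site of every $A$, and hence at least $M-(k-1)=(k-1)^2$ sites. An agent $c_A$ touches $k$ sites, and any other agent touches at most one. If $X$ contains $b$ agents of the form $c_A$, then $bk+(k-b)\ge(k-1)^2$, so $b\ge k-2$.

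Each $c_A$ is at distance at least 3 from the sites outside $A$. Comparing with the committee at the hub gives
\[
\frac{\cost(X)}{\cost(\OPT)}\ge\frac{3(k-2)(M-k)w}{k\left((1+\eta)Mw+(2+\eta)\binom Mk\right)}.
\]
Let $w\to\infty$, and then let $k\to\infty$ and $\eta\to0$.
\end{proof}

When NORP is not required, it suffices to restrict which coins may pay for a representative.

\begin{thm}\label{thm:basic}
In polynomial time one can compute (a) a PRF committee of cost at most $2\cost(\OPT)$, and (b) a PRF and mJR committee of cost at most $3\cost(\OPT)$. Both ratios are optimal.
\end{thm}
\begin{proof}
(a) Write $f(v)=\sum_u d(u,v)$. Start with $X=\emptyset$ and no anchor, and raise $\delta$ from 0. Open an agent $x\notin X$ whenever there are $n$ free coins within $\delta$ of $x$ whose owners $v$ have $f(v)\ge f(x)$. Its bundle consists of $n$ such coins, including all its own free coins. This is possible because $k\le n$.

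After time $D(S)$, a set $S$ owns fewer than $n$ free coins, since otherwise the owner of such a coin with the least $f$ could be opened. So if $S$ owns at least $\ell n$ coins, then at least $\ell$ members opened by that time hold coins of $S$. This proves PRF. Exactly $k$ agents are opened, and
\[
\cost(X)=\sum_{x\in X}f(x)\le\frac kn\sum_{v\in N}f(v)\le\frac kn\sum_{u,v\in N}\bigl(h(u)+h(v)\bigr)=2H.
\]

(b) Start with $X=\{o\}$ and proceed in the same way, except that $x$ may now use coins of height at least $h(x)/2$. Then $n\sum_x h(x)\le2H$, and \eqref{eq:cost} gives the ratio.

Suppose $S$ violates PRF. By Lemma~\ref{lem:spare}, after time $D(S)$ it has $n$ free coins not owned by $o$. (If $o\in S$, it has at least $2n-1$ free coins, of which $o$ owns at most $n-1$.) The lowest owner of these coins could be opened, a contradiction.

Suppose $S$ violates mJR, with center $c$ and radius $r=R(S)$. Then $c\notin X$, and all coins of $S$ are free after time $r$. Since $o\notin B(S,r)$, every $v\in S$ has $h(v)>r$, so $h(c)\le h(v)+r<2h(v)$. Hence $c$ could be opened, again a contradiction.

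Optimality follows from \cite[Proposition 4.1]{JA} and Proposition~\ref{prop:lower}.
\end{proof}

\section{Main Result: Fair and NORP with Ratio 3.26}\label{sec:main}
Let each agent order all coins by distance from itself, with its own coins first and other ties broken in a fixed way. The words ``nearest'' and ``precedes'' refer to this order. The algorithm uses two procedures. Each takes a set $Y$ of coins and a time interval $[t,t']$.

\medskip\noindent\textbf{Capture$(Y,t,t')$.} Raise $\delta$ from $t$ to $t'$. Open an agent $x\ne o$ whenever
\begin{itemize}
\item[(C1)] $x$ owns a free coin of $Y$;
\item[(C2)] at least $n$ free coins of $Y$ lie within $\delta$ of $x$; and
\item[(C3)] $h(x)>\delta$, or at least $n$ free coins of $Y$ have height at most $h(x)$.
\end{itemize}

The second procedure uses an auxiliary assignment, which is independent of the bundles and is recomputed whenever $X$ or $\delta$ changes. First, each $y\in X$, including $o$, \emph{claims} its own $k$ coins. Next we scan all pairs $(y,\gamma)$, where $y\in X$ and $\gamma$ is any coin with $d(y,\gamma)\le\delta$, in order of nondecreasing distance. Member $y$ claims $\gamma$ if $\gamma$ is unclaimed and $y$ has fewer than $n$ claims. An agent is \emph{available} if it owns a coin left unclaimed. No member of $X$ is available.

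\medskip\noindent\textbf{Repair$(Y,t,t')$.} Raise $\delta$ from $t$ to $t'$. Open an agent $x$ whenever it is available and at least $n$ free coins of $Y$ lie within $\delta$ of it.

\medskip
In both procedures, $P_x$ consists of the $n$ free coins of $Y$ nearest to $x$, and $\delta_x$ denotes the time at which $x$ is opened.

Fix an integer $m\ge1$ and let $\beta=2^{1/m}$. If $Z$ is the set of free coins at time $t$, we can advance in two ways.

\begin{description}
\item[Short step, to time $\beta t$.] Run Capture$(Z,t,\beta t)$.
\item[Long step, to time $2t$.] Let $L=\{\gamma\in Z:h(\gamma)\le t\}$. Run Capture$(L,t,2t)$ to completion. Then run Repair$(Z\setminus L,t,2t)$, with all the members just opened already in $X$. Finally, perform \emph{exchanges}: while some $x$ opened in this step has a free coin that precedes the last coin of $P_x$ in its order, swap these two coins.
\end{description}

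We choose between the steps using a potential. Assume that some distance is positive, as otherwise any committee will do. Let $t_0$ be one third of the least positive distance, and let $t_j=\beta^jt_0$. Put
\[
p=\frac{2(\beta-1)}{2\beta-1}\in(0,1),\qquad\text{so that}\qquad\frac p2+(1-p)\beta=1.
\]
For $h\ge0$ and $t\in\{t_0,t_1,\dots\}$, define
\[
W(h,t)=\begin{cases}t&\text{if }t\ge h,\\(1-p)W(h,\beta t)+pW(h,2t)&\text{if }t<h,\end{cases}
\qquad F(h,t)=\max\{h,t/2\}+W(h,t).
\]
Backward induction gives $W(h,t)\ge t$. Hence $F(h,t)\ge h+t$. Also $F(h,t)\ge3t/2$, with equality if $h\le t/2$. The potential of a state at time $t$ with free coins $Z$ is
\[
\Phi=n\sum_{x\in X}h(x)+\sum_{\gamma\in Z}F(h(\gamma),t)-(n-1)\frac{3t}2.
\]

\medskip\noindent\textbf{Algorithm 1.} For each $s\in\{t_0,\dots,t_{m-1}\}$, perform the following run.
\begin{enumerate}
\item Set $X=\{o\}$. As the \emph{initial step}, run Capture on all free coins from time $0$ to time $s$.
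\item While the current time is less than $D(N)$, simulate both a short and a long step, and keep the resulting state of smaller potential.
\end{enumerate}
Return the cheapest of the $m$ resulting sets $X$.

\begin{thm}\label{thm:main}
For fixed $m$ and rational distances, Algorithm 1 runs in polynomial time. It returns a committee $X$ satisfying PRF, NORP, centered mJR and 2-mJR, with
\[
\cost(X)\le\left(2+\frac{3\cdot2^{1/m}}{1+\ln4}\right)\cost(\OPT).
\]
For $m=400$ the ratio is less than $3.26$.
\end{thm}

We first record some invariants, then verify the axioms for every run, and finally bound the cost.

\begin{lem}\label{lem:inv}
Every run has the following properties.
\begin{itemize}
\item[(a)] Each bundle $P_x$ always lies within $\delta_x$ of $x$.
\item[(b)] Throughout Capture$(Y,t,t')$, for every $y\in X\setminus\{o\}$, all coins of $P_y$ precede all free coins of $Y$ in the order of $y$. No agent is opened twice.
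\item[(c)] When Capture$(Y,t,t')$ finishes time $\delta$, no $n$ free coins of $Y$ have diameter at most $\delta$. In particular, it ends with fewer than $n$ free coins of $Y$ of height at most $t'/2$.
\end{itemize}
\end{lem}
\begin{proof}
Part (a) holds at opening, and exchanges only bring nearer coins into a bundle.

For (b), we show by induction that at the end of each step every bundle precedes all free coins, in the order of its holder. A coin that is free at any moment of a step was free at its start. So the property persists for older members throughout the step. For new members, it follows from the choice of nearest coins or, in a long step, from the exchanges. Since Capture comes first in every step and takes nearest coins of $Y$, the first claim follows. If a member $y\ne o$ satisfied (C1), all $n$ coins of $P_y$ would precede a further coin owned by $y$. Then $y$ would own $n+1>k$ coins, which is impossible. Repair opens only available agents, and these are not members.

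For (c), suppose $n$ such coins exist. Agent $o$ has height zero and owns at most $k-1<n$ of them. Thus some highest coin among them has an owner other than $o$. This owner satisfies (C1)--(C3), a contradiction.
\end{proof}

\begin{lem}
The final set $X$ satisfies PRF and centered mJR. In particular $|X|=k$.
\end{lem}
\begin{proof}
Given $0\le\delta\le D(N)$, choose a step whose interval $[t,t']$ contains $\delta$. We apply Lemma~\ref{lem:spare} to the final set $X$. The holders are the members opened in earlier steps, and the members $x$ opened in this step with $\delta_x\le\delta$. We use their bundles from before this step's exchanges.

In an initial or short step, the pending coins are those that are free when Capture finishes time $\delta$. In a long step, they are the coins of $L$ that are free when Capture finishes time $\delta$, together with the coins of $Z\setminus L$ that are free when Repair finishes time $\delta$.

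Suppose $S$ violates PRF for some $\ell$, and take $\delta=D(S)$. Then $S$ owns at least $n$ pending coins. By Lemma~\ref{lem:inv}(c), the step is long and at most $n-1$ of these coins are in $L$. If any is in $L$, then $S$ has an agent of height at most $t\le\delta$, and so owns at least $2n-1$ pending coins. In either case $S$ owns $n$ pending coins outside $L$.

Now consider the moment when Repair finishes time $\delta$. At most $\ell-1$ members are within $\delta$ of $S$, so at most $(\ell-1)n$ coins of $S$ are claimed. Some agent of $S$ is therefore available. It has $n$ free coins of $Z\setminus L$ within $\delta$, so Repair would have opened it, a contradiction.

Next suppose $S$ and $c\in S$ violate centered mJR, and take $\delta=\max_{v\in S}d(c,v)$. No member of $X$, including $o$, is within $\delta$ of $S$. Thus all coins of $S$ are pending and have height greater than $\delta$, and none is claimed at time $\delta$. In an initial or short step, $c$ satisfies (C1)--(C3). In a long step these coins lie outside $L$, so $c$ meets the conditions of Repair. Both cases are contradictions.
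\end{proof}

\begin{lem}
The final set $X$ satisfies NORP.
\end{lem}
\begin{proof}
Let $T\subseteq X$ with $|T|\ge2$, and let $D=D(T)$. Let $x$ be the member of $T$ added last in the order of execution. Considering the bundles at the moment $x$ is opened, we find more than $(|T|-1)n$ coins within $D$ of $T$.

\emph{Case 1: $D<\delta_x$, and Capture opens $x$.} By (C1) and Lemma~\ref{lem:inv}(b), each $y\in T\setminus\{o,x\}$ has its bundle within $d(y,x)\le D$. If $o\notin T$, these bundles and a free coin of $x$ suffice. If $o\in T$, then $h(x)\le D<\delta_x$, so (C3) supplies $n$ free coins within $D$ of $o$. Together with the $|T|-2$ bundles and the anchor, they suffice.

\emph{Case 2: $D<\delta_x$, and Repair opens $x$.} Let $\gamma$ be an unclaimed coin of $x$. For each $y\in T\setminus\{x\}$, the pair $(y,\gamma)$ was scanned. At that point $y$ already had $n$ claims, all within $d(y,x)\le D$. These disjoint sets of claims and $\gamma$ suffice.

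\emph{Case 3: $D\ge\delta_x$.} Call $y\in T\setminus\{o\}$ \emph{wide} if $P_y$ does not lie within $D$ of $y$. If no member is wide, the bundles suffice, together with the anchor when $o\in T$.

A wide member $y$ has $\delta_y>\delta_x$ although it was added before $x$. This can only happen within one long step, say from time $t$, with $y$ opened by Capture and $x$ by Repair. There is at most one wide member: if $y'$ were a later one, (C1) and Lemma~\ref{lem:inv}(b) would place $P_y$ within $d(y,y')\le D$ of $y$.

If $o\notin T$, take the $|T|-1$ other bundles and a coin of $P_y$ owned by $y$, which exists by (C1). If $o\in T$, note that $P_y\subseteq L$ lies within $t\le\delta_x\le D$ of $o$. So all $|T|-1$ bundles count, and so does the anchor.
\end{proof}

We turn to the cost. The key point is that one of the two steps is always affordable.

\begin{lem}\label{lem:potential}
From a state of potential $\Phi$, let the short and long steps lead to potentials $\Phi_{\rm s}$ and $\Phi_{\rm l}$. Then $(1-p)\Phi_{\rm s}+p\Phi_{\rm l}\le\Phi$.
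\end{lem}
\begin{proof}
Let $t$, $Z$ and $A=n\sum_{x\in X}h(x)$ refer to the state before the step. In sums over coins we write $h$ for $h(\gamma)$. For each new member $x$, we charge $h(x)$ to each of the $n$ coins in its bundle at the end of the step.

In the short step, put $G(h)=\max\{h,t/2\}+W(h,\beta t)$. A coin that enters a bundle is charged at most $h+\beta t\le G(h)$. A coin that stays free contributes $F(h,\beta t)$. This exceeds $G(h)$ by at most $(\beta-1)t/2$, and only if $h<\beta t/2$. By Lemma~\ref{lem:inv}(c), at most $n-1$ such coins stay free. Hence
\begin{equation}\label{eq:short}
\Phi_{\rm s}\le A+\sum_{Z}G(h)-(n-1)\left(\frac t2+\beta t\right).
\end{equation}

In the long step, let Capture open $a$ members. Lemma~\ref{lem:inv}(c) gives $an\ge|L|-(n-1)$. These members have height at most $t$. So whichever coins they hold after the exchanges, each such coin is charged at most $t\le F(h,2t)-2t$. By Lemma~\ref{lem:inv}(a), a coin held by a member opened in Repair is charged at most $h+2t\le F(h,2t)$. Since $F(h,2t)=3t$ on $L$, we obtain
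\begin{equation}\label{eq:long}
\begin{aligned}
\Phi_{\rm l}&\le A+\sum_ZF(h,2t)-2t\,an-3t(n-1)\\
&\le A+\sum_{Z\setminus L}F(h,2t)+t|L|-(n-1)t.
\end{aligned}
\end{equation}

Add \eqref{eq:short} and \eqref{eq:long} with weights $1-p$ and $p$. A coin with $h>t$ contributes exactly $F(h,t)$, by the recursion for $W$. For a coin with $h\le t$, write $g=\max\{h,t/2\}$. It contributes
\[
(1-p)(g+\beta t)+pt=g+t-p\left(g-\frac t2\right)\le F(h,t).
\]
The same identity with $g=t/2$ shows that the last terms combine to $-(n-1)3t/2$.
\end{proof}

\begin{lem}\label{lem:start}
In at least one run, the potential after the initial step is at most $\left(1+\frac{3\beta}{1+\ln4}\right)H$.
\end{lem}
\begin{proof}
The time $s$ is less than every positive distance, so each member opened in the initial step has the same height as its coins. At most $n-1$ coins of height zero remain free, and each has $F=3s/2$. Thus
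\begin{equation}\label{eq:start}
\Phi\le H+\sum_{\gamma:\,h(\gamma)>0}W(h(\gamma),s).
\end{equation}

Fix a positive height $h$ of a coin, and write $W_j=W(h,t_j)$. Let $J$ be the least index with $t_J\ge h$, so that $t_J<\beta h$. Define
\[
I_j=W_j+p(W_{j+1}+\dots+W_{j+m-1}).
\]
For $j<J$ we have $I_j-I_{j+1}=W_j-(1-p)W_{j+1}-pW_{j+m}=0$. Using $1+\beta+\dots+\beta^{m-1}=1/(\beta-1)$, we get
\[
I_0=I_J=t_J\left(1-p+\frac p{\beta-1}\right)=\frac{3t_J}{2\beta-1}.
\]
The weights $1,p,\dots,p$ in $I_0$ sum to $\frac{1+2m(\beta-1)}{2\beta-1}$, and $m(\beta-1)\ge\ln2$. So the corresponding weighted average of $W_0,\dots,W_{m-1}$ is at most $\frac{3\beta h}{1+\ln4}$. The weights do not depend on $h$, and averaging \eqref{eq:start} over the $m$ runs with these weights proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The axioms have been verified, with 2-mJR following from PRF. By Lemma~\ref{lem:potential}, the potential never increases after the initial step. At the end exactly $n-1$ coins are free, each with $F\ge3t/2$, so $n\sum_xh(x)\le\Phi$. Lemma~\ref{lem:start} and \eqref{eq:cost} now give the ratio.

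A run has $O(m\log(D(N)/t_0))$ steps, which is polynomial in the input length. Capture and Repair visit $O(n^2)$ times and use polynomial-time tests. Each exchange lowers the sum of the ranks of the held coins in their holders' orders, so a step has at most $(nk)^2$ exchanges. All numbers lie in the fixed number field $\mathbb Q(\beta)$ and have polynomial length.
\end{proof}

\section{Ratio 3 for PRF and NORP}\label{sec:three}
If we give up centered mJR and efficient computation, the cost can be lowered further.

\begin{thm}\label{thm:three}
Every instance has a committee satisfying PRF, NORP and 2-mJR whose cost is at most $3\cost(\OPT)$.
\end{thm}

We will form the bundles first and choose their holders afterwards. The next proposition says that NORP can be achieved no matter how the bundles are formed.

\begin{prop}\label{prop:transversal}
Let $P_1,\dots,P_{k-1}$ be disjoint sets of $n$ non-anchor coins each. There is a NORP committee $\{o,x_1,\dots,x_{k-1}\}$ in which each $x_j$ is at distance zero from a coin of $P_j$.
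\end{prop}

We deduce the theorem before proving the proposition.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Raise $\delta$ from 0. Whenever $n$ free coins have diameter at most $\delta$, and their heights are either all at most $\delta$ or all greater than $\delta$, make them a bundle $P_j$ and set $\delta_j=\delta$. Call the bundle \emph{low} or \emph{high} accordingly. By time $D(N)$ there are exactly $k-1$ bundles and $n-1$ leftover coins. Let $X$ be the committee from Proposition~\ref{prop:transversal}. Each $P_j$ lies within $\delta_j$ of $x_j$.

Suppose $S$ violates PRF. Apply Lemma~\ref{lem:spare} with $\delta=D(S)$ and the bundles formed by that time. Either $S$ owns $n$ pending coins all higher than $\delta$, or it owns $2n-1$ pending coins. In both cases some $n$ of them could form another bundle, a contradiction.

For a high bundle, $h(x_j)\le h(\gamma)+\delta_j\le2h(\gamma)$ for every $\gamma\in P_j$. For a low bundle, $h(x_j)\le\delta_j$. Given $r\ge0$, let $q(r)$ count the low bundles with $\delta_j>2r$. Their $nq(r)$ coins and the $n-1$ leftover coins are all free after time $2r$. At most $n-1$ of these have height at most $r$, since $n$ such coins could form a low bundle. So at least $nq(r)$ coins outside the high bundles are higher than $r$. Integrating over $r$ gives
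\[
\frac n2\sum_{P_j\text{ low}}\delta_j\le\sum_{\gamma\text{ in no high bundle}}h(\gamma).
\]
Altogether $n\sum_jh(x_j)\le2H$, and \eqref{eq:cost} finishes the proof.
\end{proof}

To prove the proposition we use reduced simplicial homology $\tilde H_i$ over $\mathbb Q$. All complexes contain the empty face. Thus $\tilde H_i=0$ for $i\le-2$, and $\tilde H_{-1}=0$ exactly when there is a nonempty face.

\begin{thm}[{Topological Hall theorem \cite{AH,Mes1}; see \cite[Section 5]{ABM}}]\label{thm:hall}
Let $K$ be a simplicial complex whose finite ground set is partitioned into $P_1,\dots,P_r$. Suppose that for every nonempty $I\subseteq\{1,\dots,r\}$, the subcomplex induced on $\bigcup_{j\in I}P_j$ has $\tilde H_i=0$ for all $i\le|I|-2$. Then some face of $K$ has exactly one element in each $P_j$.
\end{thm}

For a nonempty set $e$ of coins, let $\Gamma(e)$ be the set of all coins within distance $D(e)$ of $e$. For a family $\mathcal E$ of nonempty subsets of a set $V$ of coins, let $K(V,\mathcal E)$ be the complex of subsets of $V$ that contain no member of $\mathcal E$.

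\begin{lem}\label{lem:homology}
Let $U\subseteq V$. Suppose that $|\Gamma(e)\cap U|\le(|e|-1)n$ for every $e\in\mathcal E$ that meets $U$. Then $\tilde H_i(K(V,\mathcal E))=0$ whenever $(i+1)n<|U|$.
\end{lem}
\begin{proof}
Write $K=K(V,\mathcal E)$. Every singleton of $U$ is a face, so the claim holds for $i<0$. Let $i\ge0$, so that $|U|>n$. We use induction on $|V|$, and for fixed $|V|$ on $|\mathcal E|$.

First suppose there is a coin $v\in V\setminus U$. Let $K_1$ be the subcomplex induced on $V\setminus\{v\}$. By induction $\tilde H_i(K_1)=0$, and we are done if $\{v\}\in\mathcal E$. Otherwise the link of $v$ is
\[
K_2=K\bigl(V\setminus\{v\},\{e\setminus\{v\}:e\in\mathcal E\}\bigr).
\]
Obtain $U'$ by removing from $U$ the $n$ coins of $U$ nearest to $v$. If $e\in\mathcal E$ contains $v$ and meets $U'$, then all removed coins are within $D(e)$ of $v$. Hence
\[
|\Gamma(e\setminus\{v\})\cap U'|\le|\Gamma(e)\cap U|-n\le(|e|-2)n.
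\]
Sets not containing $v$ inherit the hypothesis. As $|U'|>in$, induction gives $\tilde H_{i-1}(K_2)=0$. The exact sequence $\tilde H_i(K_1)\to\tilde H_i(K)\to\tilde H_{i-1}(K_2)$ completes this case.

Now suppose $V=U$. If $\mathcal E$ is empty, then $K$ is a nonempty simplex. If one member of $\mathcal E$ contains another, discard the larger and apply induction. Otherwise choose $e\in\mathcal E$ of maximum diameter. The complex $K_1=K(V,\mathcal E\setminus\{e\})$ has $\tilde H_i(K_1)=0$ by induction. Its faces outside $K$ are exactly the sets $e\cup\sigma$ with $\sigma$ in
\[
K_2=K\bigl(V\setminus e,\{f\setminus e:f\in\mathcal E,\ f\ne e\}\bigr).
\]
The pair $(K_1,K)$ therefore gives an exact sequence
\[
\tilde H_{i+1-|e|}(K_2)\to\tilde H_i(K)\to\tilde H_i(K_1).
\]
Let $U'=U\setminus\Gamma(e)$, so that $|U'|>(i+2-|e|)n$. A set $f\in\mathcal E$ that meets $U'$ cannot meet $e$, because $D(f)\le D(e)$. For such a set $f\setminus e=f$, so $K_2$ satisfies the hypothesis with $U'$. By induction the left group vanishes, and hence so does the middle one.
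\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transversal}]
Call a nonempty set $e$ of coins \emph{crowded} if $|\Gamma(e)|\le(|e|-1)n$. No singleton is crowded. Let $a$ be the anchor, and let $K$ consist of the sets $\sigma\subseteq\bigcup_jP_j$ such that $\sigma\cup\{a\}$ has no crowded subset.

Fix a nonempty $I$ and put $V=\bigcup_{j\in I}P_j$. The subcomplex induced on $V$ is $K(V,\mathcal E)$, where $\mathcal E$ consists of the sets $e\setminus\{a\}$ with $e\subseteq V\cup\{a\}$ crowded. Let $Q$ consist of $a$ and the $n-1$ other coins nearest to it, and let $U=V\setminus Q$. Then $|U|>(|I|-1)n$.

A crowded set not containing $a$ clearly meets the hypothesis of Lemma~\ref{lem:homology}. If a crowded set $e$ contains $a$ and meets $U$, then $Q\subseteq\Gamma(e)$, so $|\Gamma(e\setminus\{a\})\cap U|\le(|e|-2)n$, as required. The lemma gives $\tilde H_i=0$ for $i\le|I|-2$.

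By Theorem~\ref{thm:hall}, there are coins $\gamma_j\in P_j$ such that $\{a,\gamma_1,\dots,\gamma_{k-1}\}$ has no crowded subset. If $\ell$ of these coins share a location, then more than $(\ell-1)n\ge(\ell-1)k$ coins lie there, and hence at least $\ell$ agents do. We can therefore replace the $k$ coins by distinct agents at the same locations, using $o$ for $a$. The absence of crowded subsets is exactly NORP for this committee.
\end{proof}

\section{Conclusion}
An unpaid seat at the median lets agents near it and agents far from it be served separately, with no loss in PRF. This lowers the ratio for PRF, NORP and centered mJR from 4 to $3.26$ in polynomial time, and shows that ratio 3 is attainable for PRF and NORP.

We have not determined either optimal ratio. The first lies in $[3,3.26]$ and the second in $[2,3]$. It also remains open whether the committee of Theorem~\ref{thm:three}, or another with the same guarantees, can be found efficiently.

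\begin{thebibliography}{99}
\bibitem{ABM} R. Aharoni, E. Berger, and R. Meshulam. Eigenvalues and homology of flag complexes and vector representations of graphs. \emph{Geom. Funct. Anal.} 15, 2005.
\bibitem{AH} R. Aharoni and P. Haxell. Hall's theorem for hypergraphs. \emph{J. Graph Theory} 35, 2000.
\bibitem{AL} H. Aziz and B. E. Lee. The expanding approvals rule: improving proportional representation and monotonicity. \emph{Soc. Choice Welf.} 54, 2020.
\bibitem{ALMV} H. Aziz, B. E. Lee, S. Morota Chu, and J. Vollen. Proportionally representative clustering. \emph{WINE}, 2024.
\bibitem{BLMNP} A. Baychkov, M. Lackner, J. Maly, O. Nardi, and J. Peters. Beyond lower quota: avoiding overrepresentation in multi-winner voting. arXiv:2606.19968, 2026.
\bibitem{CFLM} X. Chen, B. Fain, L. Lyu, and K. Munagala. Proportionally fair clustering. \emph{ICML}, 2019.
\bibitem{CDO} B. Cookson, E. Deltl, and Y. Oh. Optimally selecting representative agents from a metric space. arXiv:2608.29097, 2026.
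\bibitem{EFIMSS} E. Elkind, P. Faliszewski, A. Igarashi, P. Manurangsi, U. Schmidt-Kraepelin, and W. Suksompong. The price of justified representation. arXiv:2112.05994, 2021.
\bibitem{GK} M. Goemans and J. Kleinberg. An improved approximation ratio for the minimum latency problem. \emph{Math. Program.} 82, 1998.
\bibitem{Hax} P. Haxell. A note on vertex list colouring. \emph{Combin. Probab. Comput.} 10, 2001.
\bibitem{JA} C. Jerrett and E. Anshelevich. Low cost, fair, and representative committees in a metric space. arXiv:2510.21039, version of October 2025.
\bibitem{KKK} Y. H. Kalayci, D. Kempe, and V. Kher. Proportional representation in metric spaces and low-distortion committee selection. \emph{AAAI}, 2024.
\bibitem{KP} L. Kellerhals and J. Peters. Proportional fairness in clustering: a social choice perspective. \emph{NeurIPS}, 2024.
\bibitem{Mes1} R. Meshulam. The clique complex and hypergraph matching. \emph{Combinatorica} 21, 2001.
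\bibitem{Mes2} R. Meshulam. Domination numbers and homology. \emph{J. Combin. Theory Ser. A} 102, 2003.
\bibitem{Tay} D. Taylan. Bounds on the connectivity of the independence complexes of hypergraphs. arXiv:2411.10365, 2024.
\end{thebibliography}
\end{document}
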